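\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\I}{\mathbf I}
\newcommand{\D}{\mathbf D}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Rc}{\mathcal R}

\title[A Data-Rate Threshold for Learning the Wiener Model]{A Sharp Data-Rate Threshold for\\ Single-Trajectory Learning of the Wiener Model}
\author{Claude}
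\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines when the output function of a Wiener model, with known unstable linear dynamics and a Fourier basis, can be learned from one trajectory. For Lebesgue-almost every unstable state matrix, in any dimension, the answer depends on two numbers: the information rate of the sensor, and the sum of the logarithms of the moduli of the unstable eigenvalues. If the first is larger, a bounded input makes the posterior mean consistent, although the optimal affine estimator fails. If it is smaller, then for every input sequence the law of the entire infinite output record is equivalent to that of an i.i.d.\ sequence. In that regime the output histogram is all that can be estimated consistently, whatever the estimator and the input design. Together, the two statements give a necessary and sufficient condition for Bayesian consistency under every prior that gives no mass to the threshold itself.
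\end{abstract}
\maketitle

\section{Introduction}

The first question about an identification experiment is whether running it for long enough reveals the system. For Wiener models, in which linear dynamics feed a static nonlinearity~\cite{ST}, process noise makes this question hard, because the argument of the unknown function is never observed. Likelihood-based and Bayesian methods account for this noise~\cite{HLW,LSJ}. Their usual justification rests on stable dynamics, for which the hidden state stays close to a trajectory computed from the inputs.

Vakili, Mazo and Mohajerin Esfahani~\cite{VMM} consider the opposite situation, motivated by mapping with a vehicle whose position error grows without bound. They derive the optimal affine estimator of the output function and optimize the input sequence for it. For Fourier bases and unstable dynamics, they find that its error stays away from zero under every input~\cite[Prop.~4.2]{VMM}, and they restore consistency by restarting the experiment many times. A sequel proposes nonlinear estimators that do better in simulations~\cite{VWPM}. This leaves open whether the obstruction belongs to the affine class or to the data.

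Thresholds involving unstable eigenvalues are familiar from control over communication channels~\cite{NE,SM,BMF}, where the encoder or controller is designed and the goal is to track or stabilize the state. Recent versions treat a given, known nonlinear sensor in terms of directed information~\cite{Li}. Expanding maps have also been used as analog codes~\cite{CW}. In the converse direction, a random code whose rate exceeds the mutual information produces nearly i.i.d.\ output~\cite{HV}, and a threshold of the same form governs random multiplicative cascades~\cite{KP}. These results suggest an answer to our question, but do not supply it. Here the sensor is unknown, the code is imposed by the dynamics, and a lower bound has to withstand every input sequence.

For $A=I$, the problem is a form of periodic scenery reconstruction~\cite{ML,Gross}. The exponentially unstable case turns out to be closer to the theory of self-similar measures. Our use of exponential separation together with entropy at each scale follows Hochman~\cite{Hoc}, and our counting bound is a relative of Shmerkin's $L^q$ theorem~\cite{Shm}. The accumulation of contributions from distant blocks also underlies the recent proof of the exact overlaps conjecture in~\cite{KK}. We do not invoke these theorems. We need non-conformal matrices and arbitrary inputs, and we obtain both from an argument about tail $\sigma$-fields.

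\medskip
\paragraph{\bf Contributions}
\begin{itemize}[leftmargin=6mm]
\item \textbf{Sharp threshold:} For almost every unstable state matrix, we characterize the priors for which the minimum mean square error, optimized over all estimators and all input sequences, tends to zero (Proposition~\ref{prop:generic} and Theorem~\ref{thm:main}(iii)).
\item \textbf{Inconsistency of every estimator:} Below the threshold, two output functions with the same distribution of values generate equivalent laws of the infinite record, uniformly over inputs (Theorem~\ref{thm:main}(i)). At low signal-to-noise ratio, even feedback cannot separate them (Proposition~\ref{prop:feedback}).
\item \textbf{Consistency without restarts:} Above the threshold, one trajectory with bounded inputs determines the output function exactly, with no residual translation (Theorem~\ref{thm:main}(ii)).
\end{itemize}

\medskip
\paragraph{\bf Organization}
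Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:threshold} states the main theorem. Section~\ref{sec:phases} develops two tools concerning the phases of an unstable trajectory. Sections~\ref{sec:below} and~\ref{sec:above} apply them below and above the threshold. From Section~\ref{sec:threshold} on, each section closes with its technical proofs.

\medskip
\paragraph{\bf Notation}
The torus $\T^d=\R^d/\Z^d$ carries the uniform probability measure. For an integer array $k$, $|k|$ is the sum of the absolute values of its entries. We write $X_{[m,n)}=(X_m,\dots,X_{n-1})$. Mutual information is $\I$ and differential entropy is $\Ent$, both in nats. For a torus-valued $\eta$, $\D(\eta\mid s)=-\Ent(\eta\mid s)$ is the mean Kullback--Leibler (KL) divergence of its conditional law from the uniform law. Mutual information is convex in the channel and weakly lower semicontinuous. It is continuous along increasing $\sigma$-fields, and along decreasing ones when finite~\cite{Pin}. Two laws are \emph{equivalent} if they have the same null sets. Two families $(P^u)$ and $(\tilde P^u)$ are \emph{uniformly equivalent} if $P^{u_j}(F_j)\to0\iff\tilde P^{u_j}(F_j)\to0$ for all sequences of indices $u_j$ and events $F_j$. The constant $C$ may change from line to line.

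\section{Problem description}\label{sec:problem}

Consider the system
\begin{equation}\label{eq:model}
x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad y_t=h_\theta(x_t)+v_t,\qquad h_\theta=\sum_{n=0}^N\theta_n\phi_n ,
\end{equation}
with state $x_t\in\R^d$ and scalar output $y_t$. The basis functions $\phi_n$ are linearly independent real trigonometric polynomials on $\T^d$. The random elements
\[
x_0\sim\mathcal N(\mu_0,\Sigma_0),\qquad w_t\sim\mathcal N(0,\Sigma_w),\qquad v_t\sim\mathcal N(0,\sigma^2),\qquad\theta\sim\Pi
\]
are independent, with $\Sigma_0\succ0$, $\Sigma_w\succeq0$ and $\sigma>0$. The prior $\Pi$ has a finite second moment, and $B$ has rank $d$. The only unknown parameter is $\theta$. We write $\Pb^u_\theta$ for the law of $(y_t)_{t\ge0}$ given $\theta$, under the input sequence $u$.

\begin{remark}[\textbf{Modelling setting}]
After a linear change of state coordinates, \eqref{eq:model} covers the Fourier basis of~\cite{VMM} whenever its frequencies lie in a lattice, as they do in the experiments there. Sines are allowed as well as cosines. The rank condition on $B$ is used only for the positive results. As in~\cite{VMM}, inputs are chosen independently of the measurements, except in Proposition~\ref{prop:feedback}. They may be unbounded and may depend on the horizon.
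\end{remark}

\begin{problem}[\textbf{Single-trajectory consistency}]\label{prob}
Decide whether
\[
\mathcal J(T)=\inf_{u}\ \inf_{\hat\theta}\ \Ex\|\theta-\hat\theta(y_0,\dots,y_T)\|^2
\]
tends to zero, where $u$ ranges over all input sequences and $\hat\theta$ over all measurable functions.
\end{problem}

\section{Identification Threshold}\label{sec:threshold}

\subsection{Non-resonant dynamics and the information rate}
We exclude a null set of matrices whose powers come too close to satisfying integer relations.

\begin{definition}[\textbf{Non-resonant matrix}]
The matrix $A$ is non-resonant if the following conditions hold.
\begin{enumerate}[label=(N\arabic*),leftmargin=12mm]
\item No eigenvalue lies on the unit circle, and at least one lies outside. Those outside are simple and have distinct moduli, apart from conjugate pairs. The arguments of these pairs are irrational multiples of $\pi$.
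\item Write the unstable subspace as the sum $E=\bigoplus_iE_i$ of the corresponding invariant lines and planes, and let $\lambda_i>1$ be the moduli. There is a constant $C$ such that, for all $n\ge0$ and $k=(k_0,\dots,k_n)\in(\Z^d)^{n+1}$ with $k_n\ne0$, the linear form $L_k(\xi)=\sum_t\langle k_t,A^t\xi\rangle$ on $E$ satisfies
\[
\|L_k|_{E_i}\|\ge\lambda_i^n\,e^{-C|k|}\qquad\text{for every }i.
\]
\end{enumerate}
\end{definition}

We give $E$ an inner product for which the $E_i$ are orthogonal and each $\lambda_i^{-1}A|_{E_i}$ is an isometry.

\begin{proposition}[\textbf{Genericity}]\label{prop:generic}
Lebesgue-almost every $A\in\R^{d\times d}$ with spectral radius at least $1$ is non-resonant.
\end{proposition}

Assume from now on that $A$ is non-resonant. Let $P_+$ and $P_-$ be the spectral projections onto the unstable and stable subspaces, and extend the i.i.d.\ sequence $(w_t)$ to $t\in\Z$. The process
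\[
\zeta_t=\sum_{j\ge0}A^jP_-w_{t-j}-\sum_{j\ge1}(A|_E)^{-j}P_+w_{t+j}
\]
is a stationary Gaussian solution of $\zeta_{t+1}=A\zeta_t+w_{t+1}$.

\begin{definition}[\textbf{Expansion rate and information rate}]\label{def:rates}
Let $U_t$ be i.i.d.\ uniform on $\T^d$, independent of the noise, and let $Y_t=h_\theta(U_t+\zeta_t)+v_t$. Define
\[
\Hc=\sum_{\lambda\in\operatorname{spec}A,\ |\lambda|>1}\log|\lambda|,\qquad
\Rc(\theta)=\lim_{n\to\infty}\frac1n\I(U_{[0,n)};Y_{[0,n)}).
\]
The histogram $Q_\theta$ is the law of $h_\theta(U_0)+v_0$.
\end{definition}

Since the $U_t$ are independent, the mutual information is superadditive in $n$. The limit therefore exists and equals the supremum. Note that $Q_\theta$ records only how often $h_\theta$ takes each value, and not where it does so.

\subsection{Main result}

\begin{theorem}[\textbf{Data-rate threshold for identification}]\label{thm:main}
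Let $A$ be non-resonant.
\begin{enumerate}[label=(\roman*),leftmargin=10mm]
\item \textbf{Below the threshold.} If $\Rc(\theta)<\Hc$, then $\Pb^u_\theta$ is equivalent to the product law $Q_\theta^\infty$ for every input sequence $u$, uniformly in $u$.
\item \textbf{Above the threshold.} If $\Pi(\Rc>\Hc)=1$, there is a bounded input sequence under which $\Ex[\theta\mid y_0,\dots,y_T]\to\theta$ almost surely and in mean square.
\item \textbf{Solution of Problem~\ref{prob}.} Suppose that $\Pi(\Rc=\Hc)=0$. Then $\mathcal J(T)\to0$ if and only if, after removal of a $\Pi$-null set, the map $\theta\mapsto Q_\theta$ is one-to-one on $\{\Rc<\Hc\}$.
\end{enumerate}
\end{theorem}

Part (i) is proved in Section~\ref{sec:below}, and parts (ii) and (iii) in Section~\ref{sec:above}. The following sufficient condition for (i) involves the same critical signal-to-noise ratio as stabilization over a Gaussian channel~\cite{BMF}.

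\begin{corollary}[\textbf{Signal-to-noise obstruction}]\label{cor:snr}
The conclusion of Theorem~\ref{thm:main}(i) holds whenever
\begin{equation}\label{eq:snr}
\Var h_\theta(U_0)/\sigma^2<e^{2\Hc}-1 .
\end{equation}
In particular, for the cosine basis $\phi_0=1$, $\phi_n=2\cos2\pi\langle k_n,\cdot\rangle$ of~\cite{VMM}, with $N\ge1$ and a nondegenerate Gaussian prior, $\inf_T\mathcal J(T)>0$.
\end{corollary}

\begin{example}[\textbf{Learning one sign}]\label{ex}
Let $d=1$, $A=a$ with $|a|>1$, and $h_\theta(x)=\theta\cos2\pi x$, where $\theta=\pm1$ with equal probabilities. Both signs have the same histogram and the same rate $\Rc$. For almost every $a$, the sign can be learned if $|a|<e^{\Rc}$ and cannot be learned if $|a|>e^{\Rc}$. When $\Sigma_w=0$, the rate is $\Rc=\I(U_0;\cos2\pi U_0+v_0)$, which takes every positive value as $\sigma$ varies.

Some exceptional values of $a$ are unavoidable. For $a=2$ and $u=0$, the time average of $y_t^2y_{t+1}$ converges to $\frac14\theta e^{-2\pi^2\Sigma_w}$, which reveals the sign at every noise level.
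\end{example}

\begin{remark}[\textbf{Scope}]
The theorem does not cover the critical case $\Rc=\Hc$, or eigenvalues on the unit circle, such as $A=I$. Proposition~\ref{prop:generic} does not exhibit a particular non-resonant matrix. Part (ii) provides neither a rate nor an efficient algorithm. For feedback inputs, we prove impossibility only at sufficiently low signal-to-noise ratio.
\end{remark}

The next lemma explains the threshold. All the growing uncertainty is carried by one vector $\xi\in E$. The dynamics expose $\Hc$ new nats of $\xi$ per step, while the sensor can convey $\Rc(\theta)$. Part (ii) of the lemma is an instance of the Wasserstein continuity of entropy of Polyanskiy and Wu~\cite{PW}.

\begin{lemma}[\textbf{Reference model}]\label{lem:ref}\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=10mm]
\item Fix $\bar x_0$ and let $\bar x_{t+1}=A\bar x_t+Bu_t$. Let $\xi$ be independent of the noise, with an almost everywhere positive density $\rho$ on $E$. The law of
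\begin{equation}\label{eq:ref}
y_t=h_\theta(\bar x_t+A^t\xi+\zeta_t)+v_t,\qquad t\ge0,
\end{equation}
is equivalent to $\Pb^u_\theta$, uniformly in $u$. This also holds if each $u_t$ is a function of $y_0,\dots,y_t$.
\item Replace $\zeta$ in Definition~\ref{def:rates} by a process $\zeta'$, with $(\zeta,\zeta')$ independent of $(U,v)$. Then $\I(U_{[0,n)};Y_{[0,n)})$ changes by at most $C\big(n\sum_{t<n}\Ex\|\zeta_t-\zeta'_t\|^2\big)^{1/2}$. The constant is uniform over bounded sets of $\theta$.
\end{enumerate}
\end{lemma}

\subsection{Technical Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
For an integer polynomial $f$, let $|f|_1$ be the sum of the absolute values of its coefficients. The main task is to show that, for almost every $\mu\in(-1,1)$ and almost every $\mu$ in the complex unit disc,
\begin{equation}\label{eq:dio}
|f(\mu)|\ge e^{-C(\mu)|f|_1}\qquad\text{for all }f\in\Z[z]\text{ with }f(0)\ne0 .
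\end{equation}
The idea is that a very small value forces many small derivatives, and that so few polynomials have many small derivatives that still more derivatives must be small.

Fix $a\in(0,1/4)$ and restrict $\mu$ to $a\le|\mu|\le1-2a$, on the line or in the plane. In Steps 1--3, constants depend only on $a$. Write $f^{[i]}=f^{(i)}/i!$, and let $f_{<D}$ consist of the terms of $f$ of degree less than $D$. We use three facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=12mm]
\item If $g\in\Z[z]$, $g(0)\ne0$, $b\ge2$ and $|g|\le b$ on $|z|\le1-a$, then $\max_{|z-\mu|\le r}|g|\ge r^{C\log b}$ for $r\le a/2$. Indeed, $|g(0)|\ge1$, and the small disc has harmonic measure at least $1/(C\log(1/r))$ as seen from $0$. The two-constants theorem~\cite{Ran} gives the claim.
\item If $\deg g\le D$ and $r\le1$, then $|g'(\mu)|\le(D/r)|g(\mu)|$ outside a set of measure at most $\pi Dr$. It suffices to remove the $r$-neighbourhoods of the roots.
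\item Cauchy's estimate gives $|f^{[i]}(\mu)-f_{<D}^{[i]}(\mu)|\le|f|_1(1-a)^Da^{-i}$.
\end{enumerate}

\emph{Step 1: flat polynomials.} Let $n$ be large. Let $\mathcal B(K,m)$ be the set of $\mu$ that admit a \emph{witness}: a polynomial $f\in\Z[z]$ with
\[
f(0)\ne0,\qquad |f|_1\le n,\qquad |f^{[i]}(\mu)|\le e^{-m}\quad(0\le i<K).
\]
We work in the range
\begin{equation}\label{eq:range}
K_0\le K\le2\log^2n,\qquad nK^{-\beta}\le m\le nK^2 .
\end{equation}
The constants are chosen in the order $c_1,c_2,c,\beta,K_0$ below, and then $n$ is taken large. Put $r=ae^{-m/K}$. By Taylor's formula and Cauchy's estimate, a witness satisfies
\begin{equation}\label{eq:flat}
|f(z)|\le4ne^{-m}\qquad\text{for }|z-\mu|\le r .
\end{equation}
Together with (F1) for $b=n$, this shows that $\mathcal B(K,m)$ is empty when $K\ge\log^2n$.

\emph{Step 2: there are few witnesses.} Put $D=\lfloor m/(2\log(2/a))\rfloor$, and cover the range of $\mu$ by $Ce^{2m/K}$ cells of diameter at most $r/2$. Let $f$ and $\tilde f$ be witnesses for points $\mu$ and $\tilde\mu$ of the same cell. Suppose that $f-\tilde f=z^jg$ with $g(0)\ne0$ and $j<D$. By~\eqref{eq:flat}, $|g|\le8ne^{-m/2}$ on $|z-\mu|\le r/2$. Hence (F1) forces the coefficients of $g$ to satisfy $\sum_i|g_i|(1-a)^i\ge2e^{c_1K}$, for some $c_1>0$.

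Call $j$ \emph{heavy} for $f$ if $\sum_i|f_{j+i}|(1-a)^i\ge e^{c_1K}$. We have shown that the first index at which $f_{<D}$ and $\tilde f_{<D}$ differ is heavy for $f$ or for $\tilde f$. Thus $f_{<D}$ is determined by the cell, the heavy indices below $D$, and the coefficients at those indices. There are at most $w=ne^{-c_1K}/a$ heavy indices, so the number of possibilities per cell is at most
\[
\Big(\frac{e(D+w)}w\Big)^w\Big(\frac{2e(n+w)}w\Big)^w\le\exp(CnKe^{-c_1K})\le e^{m/K}
\]
when $K_0$ is large. In total there are at most $Ce^{3m/K}$ truncated witnesses.

\emph{Step 3: amplification.} By (F3), there is $c_2\in(0,1)$ such that truncation changes each $f^{[i]}(\mu)$, $i\le2K$, by at most $\frac12e^{-c_2m}$. In particular, $|f^{[i]}_{<D}(\mu)|\le e^{-c_2m}$ for $i<K$. Apply (F2), with radius $e^{-4m/K}$, to the derivatives of order at most $2K$ of all truncated witnesses. Outside a set of measure at most $e^{-\sqrt n}$, each further derivative increases the bound by a factor of at most $e^{5m/K}$. With $c=c_2/12$, it follows that
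\begin{equation}\label{eq:amp}
\operatorname{Leb}\big(\mathcal B(K,m)\setminus\mathcal B(\lceil(1+c)K\rceil,cm)\big)\le e^{-\sqrt n}.
\end{equation}
Set $\beta=\log(1/c)/\log(1+c)$ and $m_0=K_0^2n$. Iterating~\eqref{eq:amp} from $(K_0,m_0)$ keeps us in the range~\eqref{eq:range} and reaches an empty set after $O(\log\log n)$ steps. Hence $\mathcal B(K_0,m_0)$ has measure at most $e^{-\sqrt n}\log n$.

Now suppose only that $f(0)\ne0$, $|f|_1\le n$ and $|f(\mu)|\le e^{-2m_0}$. Truncate at $D=\lceil3m_0/a\rceil$, so that the errors in (F3) are at most $e^{-2m_0}$ for $i\le K_0$. There are at most $(CK_0^2)^n$ truncations. Apply (F2), with radius $(CK_0^2)^{-2n}$, to their derivatives of order less than $K_0$. The total loss is a factor $\exp(O(nK_0\log K_0))\le e^{m_0}/4$ when $K_0$ is large. Thus $\mu\in\mathcal B(K_0,m_0)$, unless $\mu$ lies in a set of measure at most $e^{-\sqrt n}$. These measures are summable in $n$. The Borel--Cantelli lemma, followed by $a\downarrow0$, proves~\eqref{eq:dio}.

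\emph{Step 4: eigenvectors.} Fix $\mu$ satisfying~\eqref{eq:dio}. Let $F\in\Z^d[z]$ have $F(0)\ne0$ and $|F|_1\le n$, and let $L$ be a large integer. There are at most $(CL)^n$ truncations $F_{<Ln}$. Applying~\eqref{eq:dio} to one coordinate gives $\|F_{<Ln}(\mu)\|\ge e^{-C(\mu)n}$. Consider the vectors $\mathbf e$ in the unit ball, real or complex according to $\mu$, such that
\[
|\langle F_{<Ln}(\mu),\mathbf e\rangle|\le e^{-C(\mu)n}(2CL)^{-n}
\]
for some $F$, the pairing being bilinear. They form a set of measure $O(2^{-n})$. For large $L$, the truncation error $n|\mu|^{Ln}$ is negligible compared with the right-hand side. By Borel--Cantelli, almost every pair $(\mu,\mathbf e)$ therefore satisfies $|\langle F(\mu),\mathbf e\rangle|\ge e^{-C(\mu,\mathbf e)|F|_1}$ for all $F$ with $F(0)\ne0$.

If $A\mathbf e=\lambda\mathbf e$, then $L_k(\mathbf e)=\lambda^n\langle F(1/\lambda),\mathbf e\rangle$ with $F(z)=\sum_jk_{n-j}z^j$. So (N2), and clearly also (N1), holds for almost every choice of eigenvalues and eigenvectors with spectral radius at least $1$. For each number of real eigenvalues, these data parametrize the corresponding matrices with simple spectrum through a submersion. A set whose preimage under a surjective submersion is null is itself null, and the claim follows.
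\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:snr}]
The $Y_t$ are i.i.d.\ with law $Q_\theta$. Hence
\[
\Rc(\theta)\le\Ent(Y_0)-\Ent(v_0)\le\tfrac12\log\big(1+\Var h_\theta(U_0)/\sigma^2\big).
\]
For the second claim, take a homomorphism from the group generated by the $k_n$ onto $\{\pm1\}$. It extends to a character $k\mapsto e^{2\pi i\langle k,b\rangle}$ of $\Z^d$. Translation by $b$ preserves $Q_\theta$ and changes the signs of a nonempty set of coefficients. This sign change preserves null sets and the nonempty open set~\eqref{eq:snr}. The ``only if'' direction of Theorem~\ref{thm:main}(iii), whose proof does not use $\Pi(\Rc=\Hc)=0$, shows that the nonincreasing sequence $\mathcal J(T)$ has a positive limit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ref}]
(i) With $\chi=x_0-\bar x_0-\zeta_0$, we have $x_t=\bar x_t+A^t\chi+\zeta_t$. Given $\zeta$, the vector $\chi$ has a positive density. So the law of $(P_+\chi,P_-\chi,\zeta)$ is equivalent to that of $(\xi,\chi',\zeta)$, where $\chi'$ is an independent standard Gaussian vector in the stable subspace. Neither law depends on $u$.

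Fix a common value of these triples. Given the past outputs, the means of $y_t$ in the two models differ by at most $C\|A^t\chi'\|$. The two conditional laws of the whole record thus have KL divergence at most $C\|\chi'\|^2$ in both directions, for every $u$. If a sequence of events has probability tending to zero in one model, its conditional probabilities tend to zero in probability. The divergence bound and the equivalence of the triples transfer this to the other model.

(ii) Let $Y$ and $Y'$ be the two output vectors of length $n$. Both have law $Q_\theta^n$, so only their entropies given $U$ can differ. The density $p$ of $Y$ given $U$ is a Gaussian mixture with $\|\nabla\log p(y)\|\le(\|y\|+\sqrt n\|h_\theta\|_\infty)/\sigma^2$. Therefore
\[
\Ent(Y'\mid U)\le-\Ex\log p(Y')\le\Ent(Y\mid U)+C\,\Ex\big[(\sqrt n+\|v_{[0,n)}\|)\,\|Y-Y'\|\big].
\]
Use the Cauchy--Schwarz inequality and the Lipschitz property of $h_\theta$, and then exchange $Y$ and $Y'$.
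\end{proof}

\section{Fourier Phases}\label{sec:phases}

A Fourier basis sees $\xi$ only through the phases $A^t\xi\bmod1$. This section shows that these phases behave like a random code of rate $\Hc$.

\subsection{Lifted phase model}
Fix a block length $\ell\ge1$, and put $M=(A|_E)^\ell$ and $H=\ell\Hc=\log|\det M|$. For $\xi\in E$ and $j\in\Z$, define
\[
c_j(\xi)=\big(M^j\xi,\,AM^j\xi,\dots,A^{\ell-1}M^j\xi\big)\bmod1\ \in\T^{d\ell}.
\]
Let $z_j$, $j\in\Z$, be independent standard Gaussian vectors in $E$, and let $\Gamma=\sum_{j\ge0}M^{-j}z_j$. Then
\begin{equation}\label{eq:digits}
\I(z_{[0,n)};\Gamma)=\Ent(\Gamma)-\Ent(M^{-n}\Gamma)=nH .
\end{equation}

We consider two-sided sequences $X_j=(\eta_j,s_j)$, where $\eta_j\in\T^{d\ell}$ is a phase noise and $s_j$ is side information in a standard Borel space. Write $X+c(\xi)=(\eta_j+c_j(\xi),s_j)_j$. The left shift $S$ satisfies $S(X+c(\xi))=SX+c(M\xi)$. A \emph{tail function} of $X$ is one that is measurable with respect to $X_{[n,\infty)}$ for every $n$. A \emph{kernel} is a strictly positive trigonometric polynomial with integral one. Mixing a Fej\'er kernel with a small constant gives kernels with arbitrarily small second moment about $0$.

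\begin{definition}[\textbf{Admissible noise}]
A random sequence $X$ and a random probability measure $\omega$ form an admissible noise if the following conditions hold.
\begin{enumerate}[label=(A\arabic*),leftmargin=12mm]
\item Given $\omega$, the sequence $X$ has law $\omega$. The measure $\omega$ is almost surely trivial on tail events, and its image $S\omega$ has the same distribution as $\omega$.
\item We have $\eta_j=\eta^0_j+\kappa_j$, where the $\kappa_j$ are i.i.d., have a kernel $\psi$ as their density, and are independent of $(\eta^0,s,\omega)$.
\item Either $S\omega=\omega$ almost surely, or $\omega$ is a function of $s_j$ for each $j$.
\end{enumerate}
\end{definition}

We take the $z_j$ independent of the noise and observe $O=X+c(\Gamma)$. Two relations follow at once from independence and (A2):
\begin{align}
\I(\Gamma;O_{[0,n)})&=\D\big(\eta_{[0,n)}\mid s_{[0,n)}\big)-\D\big((\eta+c(\Gamma))_{[0,n)}\mid s_{[0,n)}\big),\label{eq:identity}\\
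\I(\Gamma;O_{[0,n)})&\le\I(z_{[0,n)};O_{[0,n)})+C.\label{eq:fine}
\end{align}
To see~\eqref{eq:fine}, note that the KL divergence of $\psi(\cdot-b)$ from $\psi$ is at most $C\|b\|^2$. So, given $(z_{[0,n)},\eta^0,s)$, the information in $O_{[0,n)}$ about $z_{[n,\infty)}$ is at most $C\sum_{j<n}\Ex\|M^{j-n}\Gamma\|^2\le C$. This constant depends only on $\psi$, $A$ and $\ell$.

\subsection{Phase dichotomy and counting bound}
The first tool says that the observations either determine $\Gamma$ or are nearly uniform in the sense of entropy.

\begin{lemma}[\textbf{Phase dichotomy}]\label{lem:dich}
For every admissible noise there is a shift-invariant event $\Omega_0$, determined by $\omega$, with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=10mm]
\item On $\Omega_0$, the vector $\Gamma$ almost surely equals a tail function of $O$.
\item If the complement of $\Omega_0$ has positive probability, then conditionally on it
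\[
\D\big((\eta+c(\Gamma))_{[0,n)}\mid s_{[0,n)}\big)=o(n).
\]
\end{enumerate}
\end{lemma}

Since the noise may have arbitrary memory, the dichotomy yields a deterministic, worst-case estimate. This is what will allow us to treat all input sequences at once.

\begin{lemma}[\textbf{Uniform counting bound}]\label{lem:count}
Fix $\ell$, a constant $L$, and a Schwartz density $\rho$ on $E$. Uniformly over all $L$-Lipschitz functions $g_j\colon\T^{d\ell}\to[0,e^H]$ with $\int g_j\le1$,
\[
\int_E\prod_{j=0}^{T-1}g_j(c_j(\xi))\,\rho(\xi)\,d\xi\le e^{o(T)} .
\]
\end{lemma}

\subsection{Technical Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dich}]
\emph{Step 1: the directions invisible to the tail form a subspace.} Let $\mathcal C$ consist of the bounded tail functions $f$ for which $b\mapsto f(X+c(b))$ is continuous for every sequence $X$. This class is invariant under $S^{\pm1}$ and under translation by $c(b)$. For a bounded tail function $f$, put
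\[
f_\omega(b)=\int f(X+c(b))\,\omega(dX).
\]
Tail triviality gives $f(O)=f_\omega(\Gamma)$ almost surely. Mollifying $f(X+c(b))$ in $b$ produces elements of $\mathcal C$. Their values at $O$ converge to $f(O)$ in $L^1$, because $\Gamma$ has a density. We may therefore choose $f^1,f^2,\ldots\in\mathcal C$ such that the $f^i(O)$ are $L^1$-dense among the bounded tail functions of $O$.

Let $G_\omega\subset E$ be the closed group of common periods of the continuous functions $f^i_\omega$. By density, every tail function of $O$ is almost surely a function of $(\omega,\Gamma\bmod G_\omega)$. Also, for each $f\in\mathcal C$, the function $f_\omega$ is almost surely $G_\omega$-periodic. Since $(f\circ S^{\pm1})_\omega(b)=f_{S^{\pm1}\omega}(M^{\pm1}b)$, we obtain $G_{S\omega}=MG_\omega$ almost surely.

Let $V=V_\omega$ be the largest subspace in $G_\omega$. The quotient $G_\omega/V$ is discrete, so
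\[
\delta(\omega)=\operatorname{dist}(G_\omega\setminus V,V)\in(0,\infty].
\]
We have $\delta(S^j\omega)\ge\delta(\omega)/\|M^{-j}\|\to\infty$, while the law of $\delta(S^j\omega)$ does not depend on $j$. Hence $\delta=\infty$, that is, $G_\omega=V$. Set $\Omega_0=\{V=0\}$.

\emph{Step 2: the tail determines $V$ and $\Gamma\bmod V$.} For $f\in\mathcal C$, the number $f_\omega(0)$ is almost surely a tail function of $O$. This is clear in the second case of (A3). In the first case,
\[
(f\circ S^{-j})(O)=f_\omega(M^{-j}\Gamma)\longrightarrow f_\omega(0).
\]
Applying this to a countable dense set of translates, we see that each function $f^i_\omega$ is determined by the tail of $O$. So is each function $f^i_\omega(\Gamma+\cdot)=f^i(O+c(\cdot))$. The set of $b$ with $f^i_\omega(b+\cdot)=f^i_\omega(\Gamma+\cdot)$ for all $i$ is exactly $\Gamma+V$. This proves the assertion of this step, and with it (i).

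These descriptions of the tail are almost sure identities. They remain valid if $\Gamma$ is replaced by any vector that has a conditional density on $E$ given $(\omega,X)$.

\emph{Step 3: distant observations carry little information along $V$.} From now on, condition on $V\ne0$. This preserves stationarity. Let $\pi_j$ be the orthogonal projection onto $M^jV$, and define
\[
\Xi_J=\sum_{j\ge-J}M^{-j}\pi_jz_j\in V,\qquad
\varepsilon_J=\I\big(z_0;(X+c(\Xi_0))_{[J,\infty)}\mid V\big).
\]
We claim that $\varepsilon_J\to0$. Let $\xi^\perp$ be the projection onto $V^\perp$ of a further independent standard Gaussian vector, and put $\tilde O=X+c(\Xi_0+\xi^\perp)$. Steps 1 and 2 apply to $\tilde O$. They show that $V$ and $\xi^\perp$ are tail functions of $\tilde O$, so
\[
\varepsilon_J\le\I(z_0;\tilde O_{[J,\infty)})\le\I(z_0;\Xi_0\mid V)<\infty .
\]
The last quantity is finite because $M^{-1}\pi_1z_1$ has covariance at least $\|M\|^{-2}$ on $V$. The same steps show that the tail of $\tilde O$ is determined by $(\omega,\xi^\perp)$, which is independent of $z_0$. Continuity along decreasing $\sigma$-fields proves the claim.

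Now put $D_n(J)=\D\big((\eta+c(\Xi_J))_{[0,n)}\mid s_{[0,n)},V\big)$. Conditioning in addition on $z_{-J}$ turns $D_n(J)$ into $D_n(J-1)$. Hence, by stationarity,
\[
D_n(J-1)-D_n(J)=\I\big(z_{-J};(X+c(\Xi_J))_{[0,n)}\mid V\big)=\I\big(z_0;(X+c(\Xi_0))_{[J,J+n)}\mid V\big)\le\varepsilon_J .
\]
For every fixed integer $C_2$, summation gives
\begin{equation}\label{eq:scales}
D_n(0)\le D_n(C_2n)+o(n).
\end{equation}

\emph{Step 4: a large displacement along $V$ makes the phases uniform.} The law of $V$ is $M$-invariant. By Poincar\'e recurrence, almost surely $M^jV\to V$ along some subsequence. For $0\ne v\in V$, the vectors $M^jv/\|M^jv\|$ approach the most unstable block $E_i$ in which $v$ has a nonzero component. Therefore $V\cap E_i\ne0$ for some $i$. On the invariant event that $V\cap E_i$ is a line in a plane $E_i$, the law of this line is invariant under an irrational rotation, and is thus uniform.

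By (A2), the conditional density of $(\eta+c(\Xi_J))_{[0,n)}$ is a trigonometric polynomial whose frequencies $k$ have entries bounded by the degree of $\psi$. There are $e^{O(n)}$ such $k$. By (N2), the nonzero ones satisfy $\|L_k|_{E_i}\|\ge e^{-Cn}$ for every $i$. A union bound over $k$ takes care of the uniformly distributed lines. We obtain $C_1$ such that, with probability $1-o(1)$,
\[
\|L_k|_V\|\ge e^{-C_1n}\qquad\text{for all these }k\ne0 .
\]
With $\lambda=\min_i\lambda_i>1$, the conditional Fourier coefficient at $k$ has modulus at most
\[
\exp\big(-2\pi^2\Var(L_k(\Xi_J)\mid V)\big)\le\exp\big(-\lambda^{2J}\|L_k|_V\|^2\big).
\]
Take $J=C_2n$ with $C_2$ large. On the above event, the $\chi^2$ divergence from the uniform law then tends to zero uniformly, and it dominates the KL divergence. Off this event, the KL divergence is at most $n\log\max\psi$. Thus $D_n(C_2n)=o(n)$, and~\eqref{eq:scales} gives $D_n(0)=o(n)$.

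Finally, build $\Gamma$ from an independent copy of $(z_j)$. Then
\[
\D\big((\eta+c(\Gamma))_{[0,n)}\mid s_{[0,n)}\big)\le\D\big((\eta+c(\Gamma+\Xi_0))_{[0,n)}\mid s_{[0,n)},V\big)+\I(\Xi_0;\Gamma+\Xi_0\mid V)\le D_n(0)+C,
\]
which proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We turn a worst case into a stationary noise by averaging over scales, in the spirit of local entropy averages~\cite{HS}.

\emph{Step 1: a stationary limit.} The class of functions is translation invariant, and $\rho$ is bounded by a summable combination of indicators of unit cubes. We may thus replace $\rho$ by the indicator of one unit cube. Fix $\epsilon>0$. Take a finite $\epsilon$-net of the class in the uniform norm, and replace each member $g$ by $(g+\epsilon)/(1+\epsilon)$. We obtain finitely many positive Lipschitz functions $\gamma_s\le e^H$ with $\int\gamma_s\le1$, and every function in the class is at most $(1+\epsilon)\gamma_s$ for some $s$.

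Let $Z_T$ be the largest value of the integral when $g_j=\gamma_{s_j}$. It suffices to show that $\limsup T^{-1}\log Z_T\le\epsilon$. Choose a kernel $\psi$ such that adding noise of density $\psi$ to the argument changes each $\log\gamma_s$ by at most $\epsilon$ in expectation.

For a maximizing choice of labels $s_j$, let $\xi$ have density proportional to the integrand. Then $-CT\le\Ent(\xi)\le0$ and
\[
\log Z_T=\sum_{j<T}\Ex\log\gamma_{s_j}(c_j(\xi))+\Ent(\xi).
\]
Extend the labels arbitrarily to $j\in\Z$, and shift the sequence $(c_j(\xi),s_j)_j$ by an independent uniform time in $[0,T)$. Pass to a subsequence that realizes the $\limsup$, along which these laws converge weakly and $-\Ent(\xi)/T\to\beta$. The limit $(\eta^0,s)$ is stationary. Add independent i.i.d.\ noise $\kappa$ of density $\psi$ to obtain $X=(\eta,s)$. Then
\begin{equation}\label{eq:pressure}
\limsup T^{-1}\log Z_T\le\Ex\log\gamma_{s_0}(\eta_0)-\beta+\epsilon .
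\end{equation}

\emph{Step 2: an upper bound on information.} Before the limit, and for the shift $t$, the observed phases are $c_j(M^t\xi+\Gamma)+\kappa_j$. Put $e_t=\Ent(\xi+M^{-t}\Gamma)$, so that $\Ent(\xi)\le e_t\le C$. By~\eqref{eq:fine}, the information about $\Gamma$ in $n$ observations is at most
\[
\I(z_{[0,n)};M^t\xi+\Gamma)+C=e_t-e_{t+n}+C .
\]
The average over $t<T$ telescopes and is at most $n(C-\Ent(\xi))/T+C$. Convexity and lower semicontinuity give, for the limit process,
\begin{equation}\label{eq:upper}
\I(\Gamma;O_{[0,n)})\le n\beta+C .
\end{equation}

Let $\omega$ be the conditional law of $X$ given its tail. It is almost surely tail trivial. Indeed, for $f$ in a countable generating algebra of indicators, $\Ex[f\mid X_{[n,\infty)}]$ is also the conditional expectation under almost every $\omega$, and it converges $\omega$-almost surely to the constant $\omega(f)$. Each finite part of $\kappa$ is independent of $(\eta^0,s,\kappa_{[n,\infty)})$ for large $n$. Hence $\kappa$ is independent of $(\eta^0,s,\omega)$, and (A1) and (A2) hold.

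With respect to the product of uniform and counting measure, $X$ has the entropy rate $\Ent(X_0\mid X_{[1,\infty)})\ge\Ent(\kappa_0)>-\infty$. Therefore
\[
\I(\omega;X_{[0,n)})\le\I(X_{[n,\infty)};X_{[0,n)})=\Ent(X_{[0,n)})-n\Ent(X_0\mid X_{[1,\infty)})=o(n).
\]
Since $\I(\Gamma;O_{[0,n)}\mid\omega)\le\I(\Gamma;O_{[0,n)})+\I(\omega;X_{[0,n)})$, the bound~\eqref{eq:upper} becomes
\begin{equation}\label{eq:upper2}
\I(\Gamma;O_{[0,n)}\mid\omega)\le n\beta+o(n).
\end{equation}

\emph{Step 3: a lower bound on information.} Adjoin $S^j\omega$ to the side information $s_j$. The noise is now admissible, and Lemma~\ref{lem:dich} applies. Conditionally on $\Omega_0$, the chain rule and stationarity give
\[
\I(\Gamma;O_{[0,n)}\mid\omega)\ge\sum_{j<n}\I(z_j;O_{[j,n)}\mid z_{[0,j)},\omega)=\sum_{m=1}^n\I(z_0;O_{[0,m)}\mid\omega).
\]
The summands tend to $\I(z_0;\Gamma)=H$, and $H\ge\log\gamma_{s_0}(\eta_0)$. Conditionally on the complement of $\Omega_0$, identity~\eqref{eq:identity} and Gibbs' inequality give
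\[
\I(\Gamma;O_{[0,n)}\mid\omega)=\D(\eta_{[0,n)}\mid s_{[0,n)},\omega)-o(n)\ge n\,\Ex\log\gamma_{s_0}(\eta_0)-o(n),
\]
because $\int\gamma_s\le1$. Averaging the two cases and using~\eqref{eq:upper2}, we get $\beta\ge\Ex\log\gamma_{s_0}(\eta_0)$. In view of~\eqref{eq:pressure}, the proof is complete.
\end{proof}

\section{Active Learning Below the Threshold}\label{sec:below}

We now show that no input design makes the record distinguishable from i.i.d.\ noise. Throughout this section, $\rho$ is a Schwartz density on $E$ whose Fourier transform is supported in the unit ball. Such a density is real analytic, and hence almost everywhere positive.

We begin with noise that has no memory across blocks. Replace $\zeta$ in~\eqref{eq:ref} by a process $\zeta^0$ whose consecutive blocks of length $\ell$ are i.i.d. Index blocks by $j$, so that $y_j\in\R^\ell$ and $\bar x_j\in\T^{d\ell}$, and write $Q=Q_\theta^\ell$. Let $g(y,x)$ be the density, with respect to $Q$, of an output block given the noiseless phases $x\in\T^{d\ell}$. It has mean one in each variable separately. The density of the first $T$ blocks with respect to $Q^T$ is the martingale
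\[
W_T=\int_E\prod_{j<T}g\big(y_j,\bar x_j+c_j(\xi)\big)\,\rho(\xi)\,d\xi .
\]

\begin{proposition}[\textbf{Exponentially vanishing innovations}]\label{prop:exp}
Suppose that the information per block satisfies $\iint g\log g\,dQ\,dx<H$. Then there are $C,c>0$ such that, for every sequence $\bar x$ and every $T$,
\[
\|W_{T+1}-W_T\|_{L^1(Q^\infty)}\le Ce^{-cT}.
\]
\end{proposition}

The proof has two ingredients. Lemma~\ref{lem:count} bounds an $L^p$ norm of $W_T$ by $e^{o(T)}$. Condition (N2) shows that $W_{T+1}-W_T$ involves only frequencies of total size proportional to $T$, and a small amount of measurement noise damps these exponentially. The damping step is an interpolation argument related to heat smoothing on tail spaces~\cite{MN}. When the noise is large, the second ingredient is enough on its own, and it tolerates feedback.

\begin{proposition}[\textbf{Closed-loop experiments}]\label{prop:feedback}
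Suppose that $h_\theta(U_0)$ and $h_{\theta'}(U_0)$ have the same law. For all sufficiently large $\sigma$, no feedback policy $u_t=u_t(y_0,\dots,y_t)$ makes the laws of the infinite records under $\theta$ and $\theta'$ mutually singular.
\end{proposition}

\subsection{Technical Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
The function $h_\theta$ extends to an entire function that is bounded on horizontal strips. The Gaussian form of the likelihood therefore gives
\begin{equation}\label{eq:gbounds}
m(y)^{-1}\le g(y,x)\le m(y),\qquad\|\nabla_x\log g(y,x)\|\le\log m(y),\qquad|\hat g(y,k)|\le m(y)e^{-|k|},
\end{equation}
where $m(y)=e^{C(1+\|y\|)}$. The last bound, on the Fourier coefficients in $x$, follows by shifting contours. The function $m$ has all moments under $Q$.

By continuity, we can choose $\tilde\sigma<\sigma$ at which the information per block is still less than $H$. A tilde denotes objects defined with noise level $\tilde\sigma$. We enlarge $m$ so that~\eqref{eq:gbounds} holds for $\tilde g$ as well. All estimates below are uniform in $\bar x$.

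\emph{Step 1: a subexponential moment bound.} For $\alpha,\beta\in[0,1)$, put
\[
\varphi(x)=\int\tilde g(y,x)\big(\tilde g(y,x)e^{-H}\big)^\alpha m(y)^{2\beta}\,\tilde Q(dy).
\]
This function is Lipschitz and equals $1$ when $\alpha=\beta=0$. The derivative of $\int\varphi$ in $\alpha$ at that point is the information per block minus $H$, which is negative. Choose $\alpha>0$ small, and then $\beta>0$ small, so that $\int\varphi\le1$ and $\varphi\le e^H$. Let $p=1+\beta$. We claim that
\begin{equation}\label{eq:Lp}
\|\tilde W_T\|_{L^p(\tilde Q^\infty)}\le e^{o(T)} .
\end{equation}

Fix an integer $b$. The norms increase with $T$, so we may assume that $b$ divides $T$. Split the blocks into groups of $b$. Let $G_i$ and $m_i$ be the products of $\tilde g$ and of $m$ over the $i$th group. Then $G_i\le G_i'+G_i''$, where
\[
G_i'=\min\{G_i,\,e^{bH}m_i^{-\beta}\},\qquad G_i''=G_i\,\mathbf 1\{G_i>e^{bH}m_i^{-\beta}\}.
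\]
Consequently $\tilde W_T\le\sum_\Lambda W_\Lambda$, where $\Lambda$ runs over the $2^{T/b}$ sets of groups and
\[
W_\Lambda=\int\prod_{i\notin\Lambda}G_i'\prod_{i\in\Lambda}G_i''\;\rho\,d\xi .
\]
As a function on $\T^{d\ell b}$, $G_i'$ has mean at most one and is bounded by $e^{bH}$. Its Lipschitz constant is at most $e^{bH}m_i^{-\beta}\log m_i\le e^{bH}/\beta$, whatever the outputs. Also $G_i''\le m_i$. Lemma~\ref{lem:count}, with block length $\ell b$, thus gives the pointwise bound $W_\Lambda\le e^{o(T)}\prod_{i\in\Lambda}m_i$.

For fixed $\xi$, the groups are independent under $\tilde Q^\infty$, and $\Ex G_i'\le1$. Moreover,
\[
G_i''m_i^\beta\le G_i(G_ie^{-bH})^\alpha m_i^{2\beta}.
\]
It follows that
\[
\Ex W_\Lambda^{1+\beta}\le e^{o(T)}\,\Ex\Big[W_\Lambda\prod_{i\in\Lambda}m_i^\beta\Big]\le e^{o(T)}\int\prod_j\varphi\big(\bar x_j+c_j(\xi)\big)\rho(\xi)\,d\xi\le e^{o(T)}.
\]
Here $j$ runs over the blocks in the groups of $\Lambda$, and the last inequality is Lemma~\ref{lem:count} with block length $\ell$. Hence $\|\tilde W_T\|_p\le2^{T/b}e^{o(T)}$. Since $b$ is arbitrary, \eqref{eq:Lp} follows.

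\emph{Step 2: an analytic family of contractions.} Write $y=\tilde y+v'$, where $\tilde y\sim\tilde Q$ and $v'$ is an independent Gaussian vector with covariance $(\sigma^2-\tilde\sigma^2)I$. Define
\[
\mathcal Kf(y)=\Ex[f(\tilde y)\mid y],\qquad\mathcal Ef=\Ex f(\tilde y),\qquad\mathcal K_z=\mathcal E+z(\mathcal K-\mathcal E),\quad z\in\mathbb C .
\]
Bayes' rule gives $\mathcal K\tilde g(\cdot,x)=g(\cdot,x)$.

Let $q$, $\tilde q$ and $q'$ be the Lebesgue densities of $y$, $\tilde y$ and $v'$. The squared Hilbert--Schmidt norm of $\mathcal K\colon L^2(\tilde Q)\to L^2(Q)$ is $\int(\tilde q*q'^2)/q$. It is finite because $\tilde\sigma^2+(\sigma^2-\tilde\sigma^2)/2<\sigma^2$. So $\mathcal K$ is compact, and its norm on mean-zero functions is attained. This norm is less than one, since $(\tilde y,y)$ has a positive joint density. Fix $\tau\in(0,1)$ bounding it.

The operator $\mathcal K_z$ is then an $L^2$ contraction for $|z|\le1/\tau$. It is an $L^1$ contraction for $z\in[0,1]$. Substitute $z=(1+\cosh w)/2$ on the strip $0\le\operatorname{Re}w\le w_1$, where $(1+\cosh w_1)/2=1/\tau$. The left edge maps to $[0,1]$, and the right edge maps into $|z|\le1/\tau$. Stein's interpolation theorem for bounded analytic families~\cite{Ste} shows that $\mathcal K_z$ is an $L^p$ contraction on the line $\operatorname{Re}w=2(1-1/p)w_1$. This line maps to an ellipse with foci $0$ and $1$. As $\mathcal K_z$ is affine in $z$, it is an $L^p$ contraction on the filled ellipse $\mathcal D$. By Fubini's theorem, so are its tensor powers.

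\emph{Step 3: exponential decay.} Abbreviate $g_j=g(y_j,\bar x_j+c_j(\xi))$, and consider the $L^p$-valued polynomial
\[
\Psi(z)=\mathcal K_z^{\otimes(T+1)}(\tilde W_{T+1}-\tilde W_T)=\int z(g_T-1)\prod_{j<T}\big(1+z(g_j-1)\big)\,\rho\,d\xi .
\]
We have $\Psi(1)=W_{T+1}-W_T$. Steps 1 and 2 give $\|\Psi(z)\|_p\le e^{o(T)}$ on $\mathcal D$.

Next, expand each $g_j-1$ in its Fourier series. A term with frequencies $k=(k_0,\dots,k_T)$, $k_T\ne0$, integrates to zero against $\rho$ unless $\|L_k\|\le1$. By (N2), this requires $|k|\ge\delta T$ for a fixed $\delta>0$. Using~\eqref{eq:gbounds} and the independence of the $y_j$, we get
\begin{equation}\label{eq:small}
\|\Psi(z)\|_p\le\sum_{k_T\ne0,\ |k|\ge\delta T}\ \prod_{j:\,k_j\ne0}C|z|e^{-|k_j|}\le C'|z|\,e^{-\delta T/2}(1+C'|z|)^T .
\end{equation}
So $\|\Psi(z)\|_p\le e^{-\delta T/4}$ on a small closed disc about $0$ that does not depend on $T$.

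The function $\log\|\Psi(z)\|_p$ is subharmonic, and $1$ is an interior point of $\mathcal D$. Let $\vartheta>0$ be the harmonic measure of the small disc in $\mathcal D$, as seen from $1$. The two-constants theorem yields $\|\Psi(1)\|_p\le e^{-\vartheta\delta T/4+o(T)}$, which proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
\emph{Step 1: splitting the noise.} Fix $\epsilon\in(0,1)$. The characteristic polynomial of $A$ has no zero on the unit circle. Truncating the Laurent series of its reciprocal and rescaling, we find a real Laurent polynomial $r$ that is a multiple of it and satisfies $1-\epsilon\le|r|\le1$ on the circle. Apply the filter $r$ to $\zeta$. By the Cayley--Hamilton theorem, the result is a finite moving average $\sum_{|i|\le L}R_iw_{t-i}$, for some $L\ge1$. Its spectral density is $|r|^2$ times that of $\zeta$.

Delete from this moving average every $w_i$ whose index is within $L$ of a multiple of $\ell$, and call the result $\zeta^0$. This process has i.i.d.\ blocks of length $\ell$, and its covariance is dominated by that of $\zeta$. Thus $\zeta$ has the law of $\zeta^0+\zeta^1$ for an independent centred Gaussian process $\zeta^1$. Comparing variances gives
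\[
\sum_{t<\ell}\Ex\|\zeta^1_t\|^2\le C(\epsilon\ell+L).
\]
By Lemma~\ref{lem:ref}(ii), the information per block with noise $\zeta^0$ is at most $\ell\big(\Rc(\theta)+C\sqrt{\epsilon+L/\ell}\big)$. This is less than $\ell\Hc$ if $\epsilon$ is small and $\ell$ is then taken large.

\emph{Step 2: equivalence.} Proposition~\ref{prop:exp} shows that $W_T$ converges in $L^1$ to a density $W^{\bar x}$, uniformly in $\bar x$. Each $W_T$ is continuous in $\bar x$. So $\bar x\mapsto W^{\bar x}$ is a continuous map from the compact space $(\T^d)^{\mathbb N}$ to $L^1(Q_\theta^\infty)$.

By~\eqref{eq:gbounds}, changing one output multiplies $W_T$ by a factor that is bounded above and below independently of $T$. Hence $\{\liminf W_T>0\}$ is a tail event. It has positive probability, so Kolmogorov's zero--one law gives $W^{\bar x}>0$ almost surely.

Given $\zeta^1$, the reference model~\eqref{eq:ref} is the block model with $\bar x+\zeta^1$ in place of $\bar x$. Its density with respect to $Q_\theta^\infty$ is therefore the average of $W^{\bar x+\zeta^1}$ over $\zeta^1$. This average is again almost surely positive and $L^1$-continuous in $\bar x$. The laws in an $L^1$-compact family of positive densities are uniformly equivalent to the base measure, as one sees by passing to convergent subsequences. Lemma~\ref{lem:ref}(i) finishes the proof.
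\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:feedback}]
Take $\ell=1$ and $\zeta^0=0$, condition on $\zeta$, and absorb it into $\bar x$. The formula for $W_T$ remains the likelihood ratio when $\bar x_t$ depends on earlier outputs. On a fixed horizontal strip, $|g(y,x)-1|\le e^{C(1+|y|)/\sigma^2}-1$. Hence $\|\hat g(\cdot,k)\|_{L^1(Q)}\le\epsilon e^{-|k|}$ for $k\ne0$, where $\epsilon\to0$ as $\sigma\to\infty$.

In the Fourier expansion that led to~\eqref{eq:small}, the modulus of each term does not depend on $\bar x$. Therefore, for every policy,
\[
\sum_{T\ge0}\|W_{T+1}-W_T\|_1\le\sum_{T\ge0}C\epsilon\,e^{-\delta T/2}(1+C\epsilon)^T\le\tfrac12
\]
once $\sigma$ is large. Both reference laws are then within total variation distance $1/4$ of $Q_\theta^\infty=Q_{\theta'}^\infty$, so they are not mutually singular. By Lemma~\ref{lem:ref}(i), neither are the true laws.
\end{proof}

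\section{Consistency Above the Threshold}\label{sec:above}

The input that attains the threshold needs no optimization. Draw $\bar x_t$ i.i.d.\ uniform on $[0,1)^d$, and set
\begin{equation}\label{eq:dither}
u_t=B^{\mathsf T}(BB^{\mathsf T})^{-1}(\bar x_{t+1}-A\bar x_t).
\end{equation}
These inputs are bounded, and $\bar x$ is known to the estimator. In this section $\ell=1$, and we use the reference model~\eqref{eq:ref} with $\xi=-\Gamma$. Put
\[
\Theta_m=\{\theta:\|\theta\|\le m,\ \Rc(\theta)>\Hc+1/m\}.
\]

\begin{proposition}[\textbf{Exact recovery of phase and parameters}]\label{prop:recover}
Suppose that $\Pi(\Theta_m)=1$. Let $\kappa_t$ be i.i.d.\ and independent of everything else, with a kernel of sufficiently small second moment as their density. Then $\Gamma$ is almost surely a tail function of $O_t=(\bar x_t+\kappa_t\bmod1,\ y_t)$, and $\theta$ is almost surely a function of $(\bar x,y,\Gamma)$.
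\end{proposition}

\subsection{Technical Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:recover}]
Extend all sequences to $t\in\Z$. The phases $U_t=\bar x_t-c_t(\Gamma)$ are i.i.d.\ uniform and independent of $(\Gamma,\theta,\zeta,v,\kappa)$. Put $\eta_t=U_t+\kappa_t$ and $X_t=(\eta_t,y_t)$. Then $X$ is independent of $\Gamma$, and $O=X+c(\Gamma)$.

Let $\omega$ be the law of $X$ given $\theta$. It is shift invariant, and we check that it is tail trivial. The sequence $X_{[n,\infty)}$ is a function of $P_-\zeta_n$ and of $(U_t,\kappa_t,v_t,w_{t+1})_{t\ge n}$. Any fixed finite set of the underlying i.i.d.\ variables is independent of the latter for large $n$. Its Gaussian part has covariance tending to zero with the Gaussian vector $P_-\zeta_n$, whose own law is fixed. Thus the tail is independent of every such finite set. The noise is therefore admissible.

Suppose that the event $\Omega_0$ of Lemma~\ref{lem:dich} has probability less than one. Conditioning on its complement amounts to replacing $\Pi$ by another prior on $\Theta_m$. Under this prior, Lemma~\ref{lem:dich}(ii) and relations \eqref{eq:digits}--\eqref{eq:fine} give
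\begin{equation}\label{eq:contr}
\I(\eta_{[0,n)};y_{[0,n)})=\D(\eta_{[0,n)}\mid y_{[0,n)})\le n\Hc+o(n).
\end{equation}
On the other hand, $y_t=h_\theta(\eta_t+\zeta_t-\kappa_t)+v_t$, where $\eta$ is i.i.d.\ uniform and independent of $(\theta,\zeta,\kappa,v)$. If the second moment of the kernel is small enough in terms of $m$, then Lemma~\ref{lem:ref}(ii) and Fatou's lemma give
\[
\liminf_{n\to\infty}\frac1n\I(\eta_{[0,n)};y_{[0,n)}\mid\theta)\ge\Hc+\frac1{2m}.
\]
Removing the conditioning on $\theta$ costs at most $\I(\theta;y_{[0,n)}\mid\eta,\zeta,\kappa)$. This is $O(\log n)$, being the information in a Gaussian linear regression of fixed dimension with bounded parameter and regressors. We have contradicted~\eqref{eq:contr}. So $\Omega_0$ has probability one, and $\Gamma$ is a tail function of $O$.

Once $\Gamma$ and $\bar x$ are known, so is $U$. For each $k\in\Z^d$, the ergodic theorem gives
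\[
\frac1n\sum_{t<n}y_t\,e^{-2\pi i\langle k,U_t\rangle}\longrightarrow\hat h_\theta(k)\,e^{-2\pi^2\Var\langle k,\zeta_0\rangle}.
\]
The last factor is known and nonzero. These limits determine $h_\theta$, and hence $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
\emph{Sufficiency.} Assume that $\Pi(\Rc=\Hc)=0$, and that $\theta\mapsto Q_\theta$ is one-to-one on a Borel set $\Theta_-\subset\{\Rc<\Hc\}$ carrying all the prior mass of $\{\Rc<\Hc\}$. This includes the situation of (ii). Use the input~\eqref{eq:dither}, and work first in the reference model.

For each $m$ with $\Pi(\Theta_m)>0$, apply Proposition~\ref{prop:recover} to the prior conditioned on $\Theta_m$, with its own auxiliary noise $\kappa$. This gives a tail function $\hat\Gamma_m$ and an estimator $\hat\theta_m$ that are almost surely correct for $\Pi$-almost every $\theta\in\Theta_m$. Fix $0\ne b\in E$, and say that test $m$ passes if
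\[
\hat\Gamma_m(O+c(b))=\hat\Gamma_m(O)+b .
\]
If $\Pi(\Theta_m)=0$, declare that it fails. For almost every $\theta\in\Theta_m$ the test passes almost surely, since $\Gamma+b$ and $\Gamma$ have equivalent laws.

For $\theta\in\Theta_-$, part (i) and Lemma~\ref{lem:ref}(i) show that the law of $O_{[0,\infty)}$ is equivalent to the product law with uniform phases and outputs of law $Q_\theta$. This product law is tail trivial and invariant under adding $c(b)$. So $\hat\Gamma_m(O+c(b))=\hat\Gamma_m(O)$ almost surely, and the test fails.

Now estimate $\theta$ as follows. If the tests pass for all large $m$, return $\lim_m\hat\theta_m$. Otherwise, return the element of $\Theta_-$ whose histogram is the limiting empirical law of the outputs. This inverse is measurable by the Lusin--Souslin theorem. Since the sets $\Theta_m$ increase to $\{\Rc>\Hc\}$, the result equals $\theta$ almost surely.

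The auxiliary noises are independent of $(\theta,\bar x,y)$. By Fubini's theorem, for almost every realization of $\bar x$ the parameter $\theta$ is thus almost surely a function of $y$. By Lemma~\ref{lem:ref}(i), the same holds in the model~\eqref{eq:model}. Fix such a realization. Martingale convergence gives $\Ex[\theta\mid y_0,\dots,y_T]\to\theta$ almost surely and in mean square. This proves (ii) and the ``if'' part of (iii).

\emph{Necessity.} Suppose that $\mathcal J(T)\to0$, and choose inputs $u^T$ and estimators $\hat\theta_T$ whose risks tend to zero. Along a subsequence, for $\Pi$-almost every $\theta$, we have $\hat\theta_T\to\theta$ in $\Pb^{u^T}_\theta$-probability. If such a $\theta$ satisfies $\Rc(\theta)<\Hc$, the uniform equivalence in (i) gives $\hat\theta_T\to\theta$ in $Q_\theta^\infty$-probability. Limits in probability are unique, so two such parameters with the same histogram coincide.
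\end{proof}

\end{document}
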